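# Exact Worst-Case Hessian and Third-Order Bounds for Lipschitz Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** This work determines how large the second and third input derivatives of a Lipschitz neural network can be. For networks with $N$ hidden layers, Wei, Krishnamurthy, and Khorrami proved bounds of order $N$ and $N^2$. For tanh networks with spectrally normalized or orthogonal layers and Lipschitz bound one, we find both worst-case values exactly, at every depth and width. The worst-case Hessian norm $\eta_N$ is that of a chain of single neurons and satisfies $N/2\le\eta_N^2\le N/2+1/5$. The worst-case third-order norm is $2N$. Both bounds hold in the Frobenius norm of the full derivative tensor. We also prove that Sandwich Layers have the same leading constants. The results tighten the remainders used in branch-and-bound verification of neural Lyapunov functions.

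**Index Terms—** Lipschitz neural networks, derivative bounds, dissipativity, formal verification.

## I. Introduction

A learned Lyapunov function certifies stability only after its defining inequalities have been verified on a whole region of the state space [2]. For smooth networks, this can be done by branch-and-bound (BnB) with Taylor expansions. The number of boxes then depends on the available bounds for the second and third derivatives of the network.

Several such bounds are known. Singla and Feizi [6] bound the Hessian of fully connected networks. Compositional and local refinements appear in [7] and [8], and [9] bounds the Lipschitz constant of the Hessian. The work [10] treats mixed derivatives of all orders $k$; for unit weight norms, its deterministic bounds grow like $N^{k-1}$ in the number $N$ of hidden layers. The closest work is that of Wei, Krishnamurthy, and Khorrami [1], who study Lipschitz neural networks (LNNs) built from the layers of [3]–[5]. Their Theorems 1 and 2 give bounds that are linear and quadratic in $N$, respectively.

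In their global form, these estimates maximize the slope and the curvature of each activation separately. However, a tanh neuron has no curvature where its slope is one, so creating curvature also contracts the signal. We resolve this trade-off without loss. For the Hessian, a concavity argument replaces each layer by one neuron. For the third derivative, we construct a storage function in the sense of Willems [11]. Related quadratic certificates are used for Lipschitz constants in [12], [13]; ours involves three derivative tensors at once and retains a cancellation among them. For Sandwich Layers, we use a perturbation argument based on the defect of a contraction, a notion from [14].

*Our contributions:* (1) We find the exact worst-case Hessian norm for arbitrary prescribed weight norms and a class of activations that includes tanh, sigmoid, arctan, and erf. (2) For tanh, we show that the quadratic term in the third-order bound of [1] can be deleted for spectrally normalized and orthogonal layers, and that the remaining term is attained. (3) We determine both worst-case values for Sandwich Layers up to lower-order terms. Table I summarizes the results for tanh.

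**Table I.** Worst-case values for tanh with $\gamma=\kappa=1$ (see Section III). The bounds of [1] are in the spectral norm. The new values hold in both the spectral and the Frobenius norm.

| Layers | Derivative | Upper bound in [1] | This work |
|---|---|---|---|
| Spectral, orthogonal | second | $\frac{4}{3\sqrt3}N$ | exactly $\eta_N\sim\sqrt{N/2}$ |
| Spectral, orthogonal | third | $\frac89N(N-1)+2N$ | exactly $2N$ |
| Sandwich | second | $\frac{8\sqrt2}{3\sqrt3}N$ | $\sqrt{N/2}+\mathcal O(1)$ |
| Sandwich | third | $\frac{64}{9}N(N-1)+8N$ | $2N+\mathcal O(\sqrt N)$ |

## II. Notations

We write $\|\cdot\|_2$ for the Euclidean and spectral norms. For tensors, $\langle\cdot,\cdot\rangle$ is the entrywise inner product and $\|\cdot\|_{\rm F}$ the corresponding norm. The tensor of third derivatives of $F$ is $\nabla^3F$. The quantity bounded in [1] is $\|\nabla^3F\|_{\rm sl}=\max_j\|\partial_j\nabla^2F\|_2$, which is at most $\|\nabla^3F\|_{\rm F}$. The map $W^{\otimes k}$ applies $W$ to every index of a tensor of order $k$, and its operator norm is $\|W\|_2^k$. A contraction is a matrix with spectral norm at most one. The rectangular identity matrix is denoted by $E$.

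## III. Preliminaries

As in [1], an LNN with $L=N+1\ge2$ layers is given by
$$
h^{(0)}=\sqrt\gamma\,x,\qquad z^{(\ell)}=W^{(\ell)}h^{(\ell-1)}+b^{(\ell)},\qquad h^{(\ell)}=U^{(\ell)}\sigma(z^{(\ell)})
$$
for $\ell=1,\dots,N$, and $F(x)=\sqrt\gamma\,W^{(L)}h^{(N)}$. We take $F$ to be scalar, which covers each component of a vector output. The input dimension and the widths are fixed but arbitrary, and the biases are free. We consider two classes.

- **The class $\mathcal S(w)$** has $U^{(\ell)}=I$ and $\|W^{(\ell)}\|_2\le w_\ell$. We write $\mathcal S$ when every $w_\ell=1$. This class contains Spectral Normalization [3] and Orthogonal Layers [4].
- **The class $\mathcal W_\kappa$** uses Sandwich Layers [5] and has $\|W^{(L)}\|_2\le1$. In each hidden layer, $U=\sqrt2A^\top\Psi$ and $W=\sqrt2\Psi^{-1}B$, where $AA^\top+BB^\top=I$ and $\Psi$ is diagonal with entries at least $\kappa>0$.

A supremum over a class is also taken over the input $x$. Our extremal networks in $\mathcal S$ have weights $\pm E$, so the suprema do not change if the weights must be semi-orthogonal.

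The $k$-th derivative scales as $\gamma^{(k+1)/2}$. For $\mathcal W_\kappa$, dividing $x$, $h^{(\ell)}$, $\Psi$, and $F$ by $\kappa$ shows that it also scales as $\kappa^{1-k}$. All proofs therefore assume $\gamma=\kappa=1$.

For $t=\tanh z$ and $s=\tanh'z=1-t^2$, we have
$$
\tanh''z=-2st,\qquad \tanh'''z=s(4-6s)=-2s^2+4st^2. \tag{1}
$$

## IV. Exact Bounds on the Hessian and Third-Order Derivative of LNNs

### A. Hessian

**Assumption 1.** The activation $\sigma$ is $\mathcal C^2$, $\sigma'\ge0$ attains its maximum $\bar s$, and $\sigma''$ is bounded. With
$$
\varphi(\rho)=\sup\{|\sigma''(z)| : \sigma'(z)\ge\rho\},\qquad 0\le\rho\le\bar s,
$$
the function $\chi(r)=\varphi(r^{1/4})^2$ is concave on $[0,\bar s^4]$.

*Remark 1.* If $(\sigma'')^2$ is a concave function of $r=(\sigma')^4$, then $\chi$ is its least nonincreasing majorant and is also concave. Examples are: (1) tanh, with $4(r^{1/2}-r^{3/4})$; (2) sigmoid, with $r^{1/2}-4r^{3/4}$ on $[0,4^{-4}]$; (3) arctan, with $4(r^{3/4}-r)$; (4) $\frac{\sqrt\pi}2\operatorname{erf}$, with $-\sqrt r\ln r$.

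**Lemma 1.** *Under Assumption 1, let $S=\operatorname{diag}(s_k)$ with $0\le s_k\le\bar s$, and let $|a_k|\le\varphi(s_k)$. For every vector $g$ and matrix $X$, there is $\rho\in[0,\bar s]$ such that*
$$
\|Sg\|_2\le\rho\|g\|_2,\qquad \|SXS\|_{\rm F}\le\rho^2\|X\|_{\rm F},\qquad \sum_k|g_ka_kX_{kk}|\le\varphi(\rho)\|g\|_2\|X\|_{\rm F}.
$$

*Proof.* If $g=0$ or $X=0$, take $\rho=\bar s$. Otherwise normalize both to norm one, and call the sum $G$. The function $\chi$ is nonnegative, nonincreasing, and concave. The Cauchy–Schwarz and Jensen inequalities give
$$
G^2\le\sum_kg_k^2\chi(s_k^4)\le\chi\Big(\sum_kg_k^2s_k^4\Big)\le\chi(\|Sg\|_2^4)
$$
and
$$
G^2\le\sum_kX_{kk}^2\chi(s_k^4)\le\sum_{j,k}X_{jk}^2\chi(s_j^2s_k^2)\le\chi(\|SXS\|_{\rm F}^2).
$$
Take $\rho=\max\{\|Sg\|_2,\|SXS\|_{\rm F}^{1/2}\}$. ∎

Since one number $\rho$ controls all three quantities, a layer can be compared with a single neuron of slope $\rho$.

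**Theorem 1.** *Under Assumption 1,*
$$
\sup_{\mathcal S(w)}\|\nabla^2F\|_2=\sup_{\mathcal S(w)}\|\nabla^2F\|_{\rm F}=\gamma^{3/2}\sup_{\rho\in[0,\bar s]^N}\mathcal H(\rho),
$$
*where*
$$
\mathcal H(\rho)=w_L\sum_{\ell=1}^Nw_\ell^2\,\varphi(\rho_\ell)\prod_{j<\ell}(w_j\rho_j)^2\prod_{\ell<j\le N}w_j\rho_j .
$$

*Proof.* Let $\|X\|_{\rm F}=1$. Put $\Theta_\ell=\partial z^{(\ell)}/\partial x$, $X_\ell=\Theta_\ell X\Theta_\ell^\top$, and $g_\ell=(\partial F/\partial h^{(\ell)})^\top$. The chain rule (see [6] or [1, Lemma 2]) gives
$$
\langle\nabla^2F,X\rangle=\sum_{\ell=1}^N\sum_k(g_\ell)_k\,\sigma''(z^{(\ell)}_k)\,(X_\ell)_{kk}. \tag{2}
$$
With $S_\ell=\operatorname{diag}(\sigma'(z^{(\ell)}))$, we have
$$
g_{\ell-1}=W^{(\ell)\top}S_\ell g_\ell,\qquad X_{\ell+1}=W^{(\ell+1)}S_\ell X_\ell S_\ell W^{(\ell+1)\top}.
$$
Choose $\rho_\ell$ by applying Lemma 1 to $(S_\ell,g_\ell,X_\ell)$. Then
$$
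\|g_\ell\|_2\le w_L\prod_{\ell<j\le N}w_j\rho_j,\qquad \|X_\ell\|_{\rm F}\le w_\ell^2\prod_{j<\ell}(w_j\rho_j)^2,
$$
so (2) is at most $\mathcal H(\rho)$. This proves the upper bound.

Conversely, fix $\rho$ and take $W^{(\ell)}=\pm w_\ell E$. Only the first neuron of each layer affects $F$. Use its bias to place it, at $x=0$, at a point where $\sigma'\ge\rho_\ell$ and $|\sigma''|$ is arbitrarily close to $\varphi(\rho_\ell)$. Take $X=e_1e_1^\top$, and choose the signs of $W^{(L)},\dots,W^{(2)}$ successively to make all terms of (2) nonnegative. Then $\partial_1^2F(0)$ is at least $\mathcal H(\rho)$, up to an arbitrarily small error. ∎

**Corollary 1.** *For $\sigma=\tanh$, the worst-case Hessian norm on $\mathcal S$ is $\gamma^{3/2}\eta_N$, where*
$$
\eta_N=\max_{s\in[0,1]^N}2\pi_N\sum_{\ell=1}^N\pi_{\ell-1}\sqrt{1-s_\ell},\qquad \pi_\ell=s_1\cdots s_\ell,\quad\pi_0=1.
$$
*Moreover, $N/2\le\eta_N^2\le N/2+1/5$.*

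*Proof.* By (1), $\varphi(\rho)=\max_{\rho\le s\le1}2s\sqrt{1-s}$. The products in $\mathcal H$ are nondecreasing in each $\rho_j$, so replacing $\varphi(s)$ by $2s\sqrt{1-s}$ does not change the supremum. This gives the formula.

Next, $\pi_{\ell-1}^2(1-s_\ell)=(\pi_{\ell-1}^2-\pi_\ell^2)/(1+s_\ell)$. The choice $\pi_\ell^2=1-\ell/(2N)$ yields the lower bound. For the upper bound, let $q=\pi_N^2>0$ at a maximizer, and note that
$$
\frac1{1+s}=\frac12+\frac12\tanh\Big(\frac12\ln\frac1s\Big)\le\frac12+\frac14\ln\frac1s .
$$
By Cauchy–Schwarz,
$$
\eta_N^2\le4q(1-q)\Big(\frac N2+\frac18\ln\frac1q\Big)\le\frac N2+\frac1{2e}<\frac N2+\frac15.\qquad∎
$$

### B. Third-Order Derivative

**Assumption 2.** The activation is $\mathcal C^3$, and at every point the values $(s,a,c)=(\sigma',\sigma'',\sigma''')$ satisfy $0\le s\le1$ and
$$
a^2\le2(1-s^2),\qquad c^2+\tfrac{17}4a^2+\Xi\le4, \tag{3}
$$
where
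$$
\Xi=\frac{s^2a^2(2s+c)^2}{\Delta},\qquad\Delta=1-s^4-s^2a^2 .
$$
The first inequality in (3) implies $\Delta\ge(1-s^2)^2$. If $s=1$, then $a=0$, and we set $\Xi=0$.

**Lemma 2.** *For every $\psi\ge1$, the activation $\psi\tanh(\cdot/\psi)$ satisfies Assumption 2.*

*Proof.* See Appendix A. ∎

**Theorem 2.** *Let $F\in\mathcal S$, where the neurons may have different activations, each satisfying Assumption 2. Then, at every input,*
$$
\|\nabla^3F\|_{\rm F}^2+4\gamma N\|\nabla^2F\|_{\rm F}^2\le4\gamma^4N^2. \tag{4}
$$
*In particular, for $\sigma=\tanh$,*
$$
\sup_{\mathcal S}\|\nabla^3F\|_{\rm sl}=\sup_{\mathcal S}\|\nabla^3F\|_{\rm F}=2\gamma^2N,
$$
*and these suprema are attained.*

*Proof.* Inequality (4) is proved in Appendix B, and it applies to tanh by Lemma 2. With weights $E$ and zero biases, $F$ is the $N$-th iterate of tanh applied to $x_1$. This iterate equals $x_1-Nx_1^3/3+\mathcal O(x_1^5)$, so $\partial_1^3F(0)=-2N$. ∎

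### C. Sandwich Layers

The factors $\sqrt2A$ and $\sqrt2B$ need not be contractions, so the preceding theorems do not apply directly. The next lemma shows that this freedom affects only lower-order terms. Below, $C$ denotes an absolute constant that may change between occurrences.

**Lemma 3.** *Let $\sigma=\tanh$, $\gamma=1$, and $F\in\mathcal W_1$, and fix an input $x$. There is $\tilde F\in\mathcal S$, with activations of the form $\psi\tanh(\cdot/\psi)$ and $\psi\ge1$, such that at $x$*
$$
\nabla F=\nabla\tilde F,\qquad\|\nabla^2F-\nabla^2\tilde F\|_{\rm F}\le C,\qquad\|\nabla^3F-\nabla^3\tilde F\|_{\rm F}\le C\sqrt N .
$$

*Proof.* See Appendix C. ∎

**Theorem 3.** *For $\sigma=\tanh$,*
$$
\frac{\gamma^{3/2}}\kappa\,\eta_N\le\sup_{\mathcal W_\kappa}\|\nabla^2F\|_2\le\sup_{\mathcal W_\kappa}\|\nabla^2F\|_{\rm F}\le\frac{\gamma^{3/2}}\kappa(\eta_N+C),
$$
$$
\frac{\gamma^2}{\kappa^2}\,2N\le\sup_{\mathcal W_\kappa}\|\nabla^3F\|_{\rm sl}\le\sup_{\mathcal W_\kappa}\|\nabla^3F\|_{\rm F}\le\frac{\gamma^2}{\kappa^2}\big(2N+C\sqrt N\big).
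$$

*Proof.* The neurons of $\tilde F$ in Lemma 3 satisfy $|\sigma''|\le\varphi(\sigma')$, with $\varphi$ the function associated with tanh. The upper bound in Theorem 1 uses nothing more, so $\|\nabla^2\tilde F\|_{\rm F}\le\eta_N$. Lemma 2 and Theorem 2 give $\|\nabla^3\tilde F\|_{\rm F}\le2N$. The upper bounds follow from Lemma 3.

For the lower bounds, take $\Psi=I$, $B=\pm E/\sqrt2$, and $A=(I-BB^\top)^{1/2}$. The first output of this layer is $\tanh(\pm h_1+b_1)$. Hence $\mathcal W_1$ contains the extremal chains of Theorems 1 and 2. ∎

## V. Consequences for the Verification of Lyapunov Functions

Let the Lyapunov candidate be $\Phi=F-F(0)$, where $F\in\mathcal S$ is a tanh network. Theorem 2 and Taylor's formula give
$$
\big|\Phi(x+v)-\Phi(x)-\nabla\Phi(x)^\top v-\tfrac12v^\top\nabla^2\Phi(x)v\big|\le\tfrac13\gamma^2N\|v\|_2^3,
$$
$$
\|\nabla\Phi(x+v)-\nabla\Phi(x)-\nabla^2\Phi(x)v\|_2\le\gamma^2N\|v\|_2^2 .
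$$
The first remainder enters the check of positive definiteness, and the second enters the check of the decrease condition. The iterated tanh network shows, as $v\to0$, that neither constant can be reduced. Because the full tensor is bounded, $\|v\|_2^3$ also replaces the factor $\|v\|_2^2\|v\|_1$ used in [1].

Theorem 4 of [1] concerns BnB on a box $Q_{\rm init}\subset\mathbb R^{n_x}$ with tolerance $\delta$, no excluded region, and no early stop. Given $H_\Phi\ge\sup\|\nabla^2\Phi\|_2$, it bounds the number of evaluated boxes by $\mathcal O(P_1)$, where
$$
P_1=\Big(\frac{n_xH_\Phi\max\{\operatorname{cond}(Q_{\rm init}),2\}^2}{4\delta}\Big)^{n_x/2}\operatorname{vol}(Q_{\rm init})
$$
and $\operatorname{cond}$ is the ratio of the longest to the shortest side. Taking $H_\Phi=\gamma^{3/2}\sqrt{N/2+1/5}$ lowers the depth dependence from $N^{n_x/2}$ to $N^{n_x/4}$.

*Remark 2.* On $\mathcal S$, the tanh constants of [1] in Table I are exact for $N=1$, and ours are strictly smaller for every $N\ge2$. For $L=4$ and $\gamma=1$, the Hessian constant drops from about $2.31$ to less than $1.31$, and the third-order constant drops from $34/3$ to $6$. Exactness refers to the worst case over the class. For a particular network, a local or weight-dependent bound such as those in [1], [8], [9] may be smaller, and the minimum can be used.

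## VI. Conclusion

This work determines the exact worst-case Hessian and third-order derivative of tanh LNNs with spectrally normalized or orthogonal layers. At every depth, a network of width one is extremal, even in the Frobenius norm. Sandwich Layers have the same leading constants. Their exact values at finite depth remain open, as does the exact Hessian bound for softplus, which violates Assumption 1.

## References

[1] S. Wei, P. Krishnamurthy, and F. Khorrami, "Learning robust control Lyapunov functions through Lipschitz neural networks," arXiv:2607.03713, 2026.

[2] Y.-C. Chang, N. Roohi, and S. Gao, "Neural Lyapunov control," in *NeurIPS*, 2019.

[3] T. Miyato, T. Kataoka, M. Koyama, and Y. Yoshida, "Spectral normalization for generative adversarial networks," in *ICLR*, 2018.

[4] A. Trockman and J. Z. Kolter, "Orthogonalizing convolutional layers with the Cayley transform," in *ICLR*, 2021.

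[5] R. Wang and I. R. Manchester, "Direct parameterization of Lipschitz-bounded deep networks," in *ICML*, 2023.

[6] S. Singla and S. Feizi, "Second-order provable defenses against adversarial attacks," in *ICML*, 2020.

[7] T. Entesari, S. Sharifi, and M. Fazlyab, "Compositional curvature bounds for deep neural networks," in *ICML*, 2024.

[8] S. Sharifi and M. Fazlyab, "Provable bounds on the Hessian of neural networks: Derivative-preserving reachability analysis," arXiv:2406.04476, 2024.

[9] T. Entesari and M. Fazlyab, "Hierarchical end-to-end Taylor bounds for complete neural network verification," in *L4DC*, PMLR 331, pp. 1070–1087, 2026.

[10] J. Dick, M. Feischl, and F. Zehetgruber, "High probability derivative bounds for random tanh neural networks on a hypercube," arXiv:2608.26526, 2026.

[11] J. C. Willems, "Dissipative dynamical systems part I: General theory," *Arch. Ration. Mech. Anal.*, vol. 45, 1972.

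[12] M. Fazlyab, A. Robey, H. Hassani, M. Morari, and G. J. Pappas, "Efficient and accurate estimation of Lipschitz constants for deep neural networks," in *NeurIPS*, 2019.

[13] P. Pauli, R. Wang, I. Manchester, and F. Allgöwer, "LipKernel: Lipschitz-bounded convolutional neural networks via dissipative layers," arXiv:2410.22258, 2024.

[14] B. Sz.-Nagy and C. Foias, *Harmonic Analysis of Operators on Hilbert Space*. North-Holland, 1970.

## Appendix

### A. Proof of Lemma 2

The case $s=1$ is immediate, so let $\epsilon=1-s\in(0,1)$.

**Case $\psi=1$.** By (1), $a^2=4s^2\epsilon\le2(1-s^2)$ and $2s+c=6s\epsilon$. Also,
$$
\Delta=\epsilon^2(1+2s+3s^2+4s^3),\qquad4-c^2=4\epsilon(1+s-3s^2+9s^3).
$$
The AM–GM inequality gives $\Delta\ge10s^2\epsilon^2$, and hence $\Xi\le\frac{72}5s^4\epsilon$. Using $s^{-2}+s^{-1}\ge2+3\epsilon+4\epsilon^2$, we obtain
$$
\frac{4-c^2-\frac{17}4a^2-\Xi}{4s^2\epsilon}\ge\frac1{s^2}+\frac1s-\frac{29}4+9s-\frac{18}5s^2\ge\frac3{20}+\frac65\epsilon+\frac25\epsilon^2>0 .
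$$

**Case $\psi>1$.** Put $r=\psi^{-2}$. A tanh triple $(s,a,c)$ becomes $(s,\sqrt r\,a,rc)$, which still satisfies the first inequality in (3). Let $\Xi_r$ be the new value of $\Xi$. By the convexity of $(u,v)\mapsto u^2/v$ and by $s^2a^2\le1-s^4$,
$$
\Xi_r=rs^2a^2\,\frac{[(1-r)2s+r(2s+c)]^2}{(1-r)(1-s^4)+r\Delta}\le4r(1-r)+r^2\Xi .
$$
With $\nu=\frac{17}4a^2\le4$, it follows that
$$
r^2c^2+r\nu+\Xi_r\le r^2(4-\nu)+r\nu+4r(1-r)=4r+r(1-r)\nu\le4.\qquad∎
$$

### B. Proof of Theorem 2

Let a scalar function $f$ have derivatives $g=\nabla f$, $H=\nabla^2f$, and $T=\nabla^3f$ at a given point. For $1\le m\le N$, define the storage function
$$
\mathcal E_m(f)=(N-m)\|g\|_2^2+p_m\|H\|_{\rm F}^2+\frac{\|T\|_{\rm F}^2}{4m},\qquad p_m=\frac14\Big(3-\frac mN\Big)^2\ge1 .
$$
For linear $f$, set $\mathcal E_0(f)=N\|g\|_2^2$. Composing $f$ with an affine map whose linear part is a contraction cannot increase $\mathcal E_m$. We will show that, at corresponding points,
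$$
\mathcal E_{m+1}(f\circ\sigma)\le\mathcal E_m(f),\qquad0\le m<N. \tag{5}
$$
Starting from the linear output layer and moving toward the input then gives $\mathcal E_N(F)\le N$. Since $p_N=1$, this is (4).

Let $(s_k,a_k,c_k)$ be the derivatives of neuron $k$. For distinct $i,j,k$, the derivatives of $f\circ\sigma$ are
$$
\begin{aligned}
\tilde g_k&=s_kg_k,&\tilde T_{kkk}&=s_k^3T_{kkk}+3s_ka_kH_{kk}+c_kg_k,\\
\tilde H_{kk}&=s_k^2H_{kk}+a_kg_k,&\tilde T_{jkk}&=s_js_k^2T_{jkk}+s_ja_kH_{jk},\\
\tilde H_{jk}&=s_js_kH_{jk},&\tilde T_{ijk}&=s_is_js_kT_{ijk}.
\end{aligned}
$$

**The first step.** For $m=0$, we have $H=0$ and $T=0$. It suffices to show $(N-1)s^2+p_1a^2+c^2/4\le N$ for each neuron. As $1-s^2\ge a^2/2$, this follows from
$$
c^2+\big[(3-1/N)^2-2(N-1)\big]a^2\le4 .
$$
The bracket equals $4$, $17/4$, and $28/9$ for $N=1,2,3$, and is at most $3$ for $N\ge4$. So (3) applies.

Now let $m\ge1$. We group the entries by the set of indices that occur in them and prove (5) for each group. For three distinct indices, it is immediate.

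**Two indices $\{j,k\}$.** The entry $H_{jk}$ occurs twice, and $T_{jkk}$ and $T_{jjk}$ occur three times each. By Cauchy–Schwarz,
$$
\frac{\tilde T_{jkk}^2}{m+1}\le\frac{T_{jkk}^2}m+s_j^2a_k^2H_{jk}^2,
$$
and likewise with $j$ and $k$ exchanged. The third-order part of the storage thus increases by at most
$$
\tfrac34(s_j^2a_k^2+s_k^2a_j^2)H_{jk}^2\le\tfrac32(s_j^2+s_k^2-2s_j^2s_k^2)H_{jk}^2\le\tfrac32(1-s_j^2s_k^2)H_{jk}^2 .
$$
Since $p_m\ge p_{m+1}\ge1$, the Hessian part decreases by at least $2(1-s_j^2s_k^2)H_{jk}^2$. This settles the group.

**One index $\{k\}$.** Drop the index, and put
$$
R=N-m-1,\qquad\tau=R/N,\qquad\lambda=2+\tau .
$$
Then $p_{m+1}=\lambda^2/4$, $\;p_m\ge\lambda^2/4+\lambda/(2N)$, and $1-\tau=(m+1)/N\le2m/N$. Split
$$
\tilde T=s^3T+(1-\tau)saH+(cg+\lambda saH).
$$
Apply Cauchy–Schwarz with weights $ms^6$, $m(1-s^6)$, and $1$, which sum to $m+1$. A term with zero weight vanishes and is omitted. Since $s^2a^2\le2s^2(1-s^2)\le\frac23(1-s^6)$, the middle term contributes at most $(1-\tau)^2H^2/(6m)$. Hence
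$$
\frac{\tilde T^2}{4(m+1)}\le\frac{T^2}{4m}+\frac{1-\tau}{3N}H^2+\frac14(cg+\lambda saH)^2 .
$$
Moreover, $\lambda^2\le4+5\tau$ gives
$$
p_m-\frac{1-\tau}{3N}\ge\frac{\lambda^2}4+\frac{4+5\tau}{6N}\ge\frac{\lambda^2}4\Big(1+\frac2{3N}\Big).
$$
Four times the decrease of the storage on this group is therefore at least
$$
\big[4+4R(1-s^2)\big]g^2+\lambda^2\Big(1+\frac2{3N}\Big)H^2-\lambda^2(s^2H+ag)^2-(cg+\lambda saH)^2 .
$$
This expression equals $\alpha g^2-2\beta gH+\omega H^2$, where
$$
\alpha=4+4R(1-s^2)-\lambda^2a^2-c^2,\qquad\beta=\lambda sa\,[\tau s+(2s+c)],\qquad\omega=\lambda^2\Big(\frac2{3N}+\Delta\Big)>0 .
$$
By Cauchy–Schwarz, $\beta^2/\omega\le\frac32N\tau^2a^2+\Xi=\frac32R\tau a^2+\Xi$. Together with $4R(1-s^2)\ge2Ra^2$, this yields
$$
\alpha-\beta^2/\omega\ge4-c^2-\Xi-\big(\lambda^2+\tfrac32R\tau-2R\big)a^2 .
$$
Finally, $m\ge1$ implies $\tau\le R/(R+2)$, so
$$
\lambda^2+\tfrac32R\tau-2R\le4+\frac{R(5+\frac32R)}{R+2}-2R=7-\frac{R+2}2-\frac4{R+2}\le7-2\sqrt2<\frac{17}4 .
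$$
By (3), $\alpha\ge\beta^2/\omega$, and the quadratic form is nonnegative. This proves (5). ∎

### C. Proof of Lemma 3

**Defects of one layer.** Consider one Sandwich Layer at the point determined by $x$. Let $t_k=\tanh z_k$, $\Gamma=\operatorname{diag}(t_k)$, and $S=I-\Gamma^2$. Put $P=\sqrt2S^{1/2}A$ and $Q=\sqrt2S^{1/2}B$. The Jacobian of the layer is $J=P^\top Q$, and $PP^\top+QQ^\top=2S$. Substitution gives
$$
I-J^\top J=(I-Q^\top Q)^2+2Q^\top\Gamma^2Q,\qquad I-JJ^\top=(I-P^\top P)^2+2P^\top\Gamma^2P. \tag{6}
$$
These identities are a differential form of the 1-Lipschitz property in [5]. For a tensor $Y$ of order $k$ over the input or the output space, respectively, define the defects
$$
[Y]^2=\|Y\|_{\rm F}^2-\|J^{\otimes k}Y\|_{\rm F}^2,\qquad[Y]_*^2=\|Y\|_{\rm F}^2-\|(J^\top)^{\otimes k}Y\|_{\rm F}^2 .
$$
Call a matrix $\Omega$ *input-small* if $\|\Omega v\|_2\le C[v]$ for all $v$, and *output-small* if $\|\Omega g\|_2\le C[g]_*$ for all $g$. We have $(I-J^\top J)\otimes I^{\otimes(k-1)}\preceq I-(J^\top J)^{\otimes k}$. So applying an input-small matrix to one index of $Y$ gives a tensor of norm at most $C[Y]$. The same holds on the output side. By (6), $\Gamma Q$ is input-small and $\Gamma P$ is output-small.

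**The comparison layer.** Write $Q=V(Q^\top Q)^{1/2}$, where $V$ is a partial isometry with $\ker V=\ker Q$. Since $|1-u|\le|1-u^2|$ for $u\ge0$,
$$
\|(V-Q)v\|_2\le\|(I-Q^\top Q)v\|_2\le[v]. \tag{7}
$$
Thus $V-Q$ and $\Gamma V$ are input-small. Define $\tilde t_k=t_k/\sqrt{1+2t_k^2}$, $\tilde s_k=1-\tilde t_k^2$, and $\tilde S=\operatorname{diag}(\tilde s_k)$. For all real $y$ and $e$,
$$
(1-\tilde s_k^2)(y+e)^2\le\frac{2t_k^2}{1+2t_k^2}(y+e)^2\le2t_k^2y^2+e^2 .
$$
Apply this to the entries of $Qv$ and $(V-Q)v$, with $v\perp\ker Q$. By (6) and the first inequality in (7), we get $\|v\|_2^2-\|\tilde SVv\|_2^2\le[v]^2$, that is, $\|Jv\|_2\le\|\tilde SVv\|_2$. This extends to all $v$, as both maps vanish on $\ker Q$. Define $K$ by $K\tilde SVv=Jv$, and let it vanish on the orthogonal complement of the range of $\tilde SV$. Then $K$ is a contraction and $J=K\tilde SV$.

The comparison layer applies $V$, then the neurons $\psi_k\tanh(\cdot/\psi_k)$ with $\psi_k=\Psi_{kk}$, and then $K$. Its biases are chosen so that the tanh values at the base point are $\tilde t_k$. Its Jacobian is $J$. Composing these layers with $W^{(L)}$ and merging adjacent contractions defines $\tilde F\in\mathcal S$, and $\nabla\tilde F(x)=\nabla F(x)$.

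**The matrix $K^\top-P$ is output-small.** Let $y=K^\top g$, so that $J^\top g=V^\top\tilde Sy$. Then
$$
(K^\top-P)g=(I-\tilde S)y+(I-VV^\top)\tilde Sy+(V-Q)J^\top g+(QJ^\top-P)g .
$$
We have $\|g\|_2\ge\|y\|_2\ge\|\tilde Sy\|_2\ge\|J^\top g\|_2$. The squared norms of the first two terms are at most $\|y\|_2^2-\|\tilde Sy\|_2^2$ and $\|\tilde Sy\|_2^2-\|J^\top g\|_2^2$, so each term has norm at most $[g]_*$. By (7), the squared norm of the third term is at most
$$
[J^\top g]^2=g^\top JJ^\top(I-JJ^\top)g\le[g]_*^2 .
$$
For the last term, $QJ^\top-P=P(I-P^\top P)-2\Gamma^2P$, which is output-small by (6). Hence $K^\top-P$ is output-small, and so is $\Gamma K^\top$.

**Higher derivatives of one layer.** Let $M_k$ and $\tilde M_k$ be the $k$-th derivatives of the two layers, regarded as linear maps from tensors to vectors. Define $(d_kY)_j=\psi_j^{1-k}Y_{j\cdots j}$. This map is a contraction, and a diagonal matrix can be moved from its output to any one of its input indices. By (1),
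$$
\begin{aligned}
M_2&=-2P^\top\Gamma d_2Q^{\otimes2}+(\Gamma P)^\top\Lambda_1d_2(\Gamma Q\otimes B),\\
\tilde M_2&=-2K\Gamma d_2V^{\otimes2}+(\Gamma K^\top)^\top\Lambda_2d_2(\Gamma V\otimes V),\\
M_3&=-2P^\top d_3Q^{\otimes3}+8(\Gamma P)^\top d_3(\Gamma Q\otimes B\otimes B),\\
\tilde M_3&=-2Kd_3V^{\otimes3}+(\Gamma K^\top)^\top\Lambda_3d_3(\Gamma V\otimes V\otimes V),
\end{aligned}
$$
where the $\Lambda_i$ are diagonal and $\|\Lambda_i\|_2\le C$. Here we used
$$
st=s^{3/2}t+\frac{st^3}{1+\sqrt s},\qquad\tilde s\tilde t=t+\mathcal O(t^2),\qquad\tilde s(4-6\tilde s)=-2+\mathcal O(t^2),
$$
uniformly for $|t|<1$.

In the leading terms, replace $P^\top$ by $K$ and each $Q$ by $V$, one factor at a time. Each replacement leaves a difference with one small factor. For $k=2$, move $\Gamma$ to the side opposite this factor. Every resulting term of $M_2-\tilde M_2$ then has both an input-small and an output-small factor. Every term of $M_3-\tilde M_3$ has at least one of the two. In $M_2$ and $\tilde M_2$ themselves, a small factor can be placed on either side. All other factors have norm at most $C$. For vectors $g$, matrices $X,Y$, and third-order tensors $Z$, we conclude that
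$$
\|(J\otimes M_2)Z\|_{\rm F}\le C[Z],\qquad\|\tilde M_2^\top g\|_{\rm F}\le C[g]_*, \tag{8}
$$
$$
|\langle g,(M_2-\tilde M_2)X\rangle|\le C[g]_*[X],\qquad|\langle Y,(J\otimes(M_2-\tilde M_2))Z\rangle|\le C[Y]_*[Z], \tag{9}
$$
$$
|\langle g,(M_3-\tilde M_3)Z\rangle|\le C\big([g]_*\|Z\|_{\rm F}+\|g\|_2[Z]\big). \tag{10}
$$

**Summation over the layers.** Restore the layer index. The two networks have the same Jacobians $J_\ell$. When a tensor is propagated forward through them, or backward through their transposes, its squared defects telescope. They therefore sum to at most its initial squared norm.

Let $g_\ell=J_{\ell+1}^\top\cdots J_N^\top W^{(L)\top}$. For symmetric unit tensors $X$ and $Z$ of orders two and three, let $X_\ell$ and $Z_\ell$ be their forward images at the input of layer $\ell$. By the chain rule, (9), and Cauchy–Schwarz,
$$
|\langle\nabla^2F-\nabla^2\tilde F,X\rangle|=\Big|\sum_\ell\langle g_\ell,(M_{2,\ell}-\tilde M_{2,\ell})X_\ell\rangle\Big|\le C\sum_\ell[g_\ell]_*[X_\ell]\le C .
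$$

For the third derivative, put $J_{\ell,j}=J_{\ell-1}\cdots J_{j+1}$ and
$$
\mathcal B(M,M')=\sum_{j<\ell}\big\langle g_\ell,\,M_{2,\ell}\,J_{\ell,j}^{\otimes2}\,(J_j\otimes M'_{2,j})Z_j\big\rangle .
$$
The chain rule gives $\langle\nabla^3F,Z\rangle=\sum_\ell\langle g_\ell,M_{3,\ell}Z_\ell\rangle+3\mathcal B(M,M)$, and likewise for $\tilde F$. By (10), the single sums differ by at most $C\sum_\ell([g_\ell]_*+[Z_\ell])\le C\sqrt N$. It remains to bound
$$
\mathcal B(M,M)-\mathcal B(\tilde M,\tilde M)=\mathcal B(M-\tilde M,M)+\mathcal B(\tilde M,M-\tilde M).
$$

In the first term, fix $j$ and propagate $(J_j\otimes M_{2,j})Z_j$ forward. By (8), its initial norm is at most $C[Z_j]$. By (9), Cauchy–Schwarz, and telescoping, the sum over $\ell>j$ is at most $C[Z_j]$ in absolute value.

In the second term, fix $\ell$ and propagate $\tilde M_{2,\ell}^\top g_\ell$ backward. The same steps bound the sum over $j<\ell$ by $C[g_\ell]_*$.

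Finally, $\sum_j[Z_j]\le\sqrt N$ and $\sum_\ell[g_\ell]_*\le\sqrt N$. Taking the supremum over $X$ and $Z$ completes the proof. ∎
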